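# The Price of Unbalanced Gaps in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits in which the learner is content with any arm whose mean exceeds a known threshold $S$. Rouyer et al. (2024) introduced a refined satisficing regret for this problem. They proved a time-independent bound that is logarithmic in $1/\Delta_*$, where $\Delta_*$ is the excess of the best arm over $S$. We determine the minimax value of this regret up to universal constants, for every number of arms and every profile of gaps with one sufficient arm. It is

$$\sum_i \frac1{\Delta_i}\log\Big(e+\frac{\Delta_i\,\tau}{\sum_j 1/\Delta_j}\Big),$$

where $\tau$ is the gap-entropy complexity of finding the sufficient arm. One algorithm attains this value without knowing the gaps or the horizon. Its guarantee extends to any number of sufficient arms, and its regret is logarithmic when there is none. For equal gaps the optimal rate is $\frac K\Delta\log(e+\frac{\Delta^2}{K\Delta_*^2})$, so a small excess gap costs nothing until it falls below $\Delta/\sqrt K$. The entropy in $\tau$ cannot be omitted: for some gap profiles the optimal rate is $K\log\log\log K$.

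## 1 Introduction

In a stochastic multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and is compared with the arm of highest mean (Lattimore & Szepesvári, 2020). This comparison forces the learner to keep exploring, and the regret grows with the horizon. Many tasks ask only that a prescribed level of performance be met. Satisficing bandits model this by a known threshold $S$ and charge the learner only for arms whose mean is below $S$.

Michel et al. (2023) showed that the total shortfall from $S$ can be bounded independently of the horizon when some arm exceeds $S$. Their bound is polynomial in $1/\Delta_*$, where $\Delta_*$ is the excess of the best mean over $S$. It therefore deteriorates when the gaps are *unbalanced*, that is, when $\Delta_*$ is much smaller than the suboptimality gaps $\Delta_i$.

Rouyer et al. (2024) addressed this regime with a more demanding regret $\bar{\mathcal R}^S_T$ and the algorithm `uncertain-UCB`. For two arms with gap $\Delta$, their Theorem 4.2 has leading term $\frac1\Delta(\log\frac1{\Delta_*}+\log\frac1\Delta)$, and their lower bound has order $\frac1\Delta\log\frac{e\Delta}{\Delta_*}$.

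A later version appeared as Rouyer et al. (2026). Its text was not available to us. As we recall its abstract, it gives a $K$-armed bound of order $\sum_i\frac1{\Delta_i}\log\frac K{\Delta_*}$, standard regret bounds when no arm is sufficient, and a nearly matching lower bound for small $\Delta_*$. We take this as the benchmark, and we do not claim the passage to $K$ arms as new.

We ask for the correct order of the regret jointly in $K$, $\Delta_*$ and all the $\Delta_i$, with no parameter tending to a limit. The answer is

$$\Gamma=\sum_{i:\mu_i<S}\frac1{\Delta_i}\log\Big(e+\frac{\Delta_i\tau}{W}\Big),\qquad W=\sum_{i:\mu_i<S}\frac1{\Delta_i},\tag{1}$$

where the *search time* $\tau$ is an explicit function of the gaps (Definition 2.2).

Our first contribution is a lower bound. Every algorithm needs order $\tau$ rounds to find the sufficient arm (Theorem 3.2). We deduce that, for any Gaussian problem with one sufficient arm, every algorithm has regret $\Omega(\Gamma)$ on that problem or on one whose gaps are all at least as large (Theorem 4.1). For algorithms that are robust to unbalanced gaps, the bound holds on every such problem individually.

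Our second contribution is the algorithm `SAT-Sieve`. On every problem with at least one sufficient arm, and at every horizon, its regret is

$$O\Big(\min\Big\{\Gamma,\ \sum_{i:\mu_i<S}\frac1{\Delta_i}\log\frac{e\Delta_i}{\Delta_*}\Big\}\Big)$$

(Theorem 4.3). The second expression already removes $\log K$ and $\log(1/\Delta_i)$ from the benchmark. The first can be smaller by a further factor $\log K$, and it matches the lower bound. Section 5 gives examples.

### 1.1 Related Literature

Bounded regret with a known optimal mean was studied by Bubeck et al. (2013) and Garivier et al. (2019). When a lower bound $\varepsilon$ on the gaps is also known, Bubeck & Liu (2013) obtain a bound of order $\sum_i\frac1{\Delta_i}\log\frac{e\Delta_i}{\varepsilon}$. Our learner knows neither quantity.

For the regret of Michel et al., Feng et al. (2025) prove bounds that depend on the gaps only through $\Delta_*$. They exploit a candidate arm for as long as it passes a lower confidence test, and our trials are a variant of this idea. Bounds in terms of the distances $S-\mu_i$ alone (Hüyük & Tekin, 2021) are not comparable with ours. They can be smaller on a given problem, but Theorem 4.1 shows that such savings are paid for on problems with larger gaps.

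Gap entropy was introduced for best-arm identification by Chen & Li (2016). Chen et al. (2017) guess the complexity of the problem and give each elimination round an error probability determined by its share of the guess. Our elimination rule follows this principle. Aronow et al. (2026) proved the gap-entropy conjecture; see also Yao et al. (2026). Steps 2 and 3 in the proof of Theorem 3.2 adapt the lower-bound argument of Aronow et al., and Step 1 uses arm swaps in the manner of Simchowitz et al. (2017). These works count samples rather than regret.

For ordinary bandits with a known horizon, Lattimore (2018) obtained nearly matching finite-time bounds by tuning the confidence level to the difficulty of the problem. In our results, $\tau$ plays the part of the horizon.

## 2 Problem Setting and Notation

There are $K\ge2$ arms. The rewards $X$ of arm $i$ are i.i.d. with mean $\mu_i\in[0,1]$ and satisfy $\mathbb E e^{z(X-\mu_i)}\le e^{z^2/2}$ for all real $z$. For the average $\hat\mu$ of $n$ rewards and $x\ge0$, this gives

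$$\mathbb P[\sqrt n(\hat\mu-\mu_i)\ge x]\le e^{-x^2/2},\qquad \mathbb P[\sqrt n(\hat\mu-\mu_i)\le -x]\le e^{-x^2/2}.\tag{2}$$

The learner knows $K$ and $S$. Let $i^*$ be a best arm and $\mu^*$ its mean, and put $\Delta_i=\mu^*-\mu_i$ and $\Delta_*=\mu^*-S$. The set of *insufficient* arms is $I=\{i:\mu_i<S\}$, and $m=K-|I|$. We assume $I\neq\emptyset$, since otherwise there is no satisficing regret.

**Definition 2.1.** A problem is *$S$-realizable* if $\Delta_*>0$.

Let $N_i(T)$ count the plays of arm $i$ in the first $T$ rounds, and let $R_T=\sum_i\Delta_i\mathbb E N_i(T)$ be the standard pseudo-regret. With $\bar\mu=\min\{\mu_j:\mu_j>S\}$, the regret of Rouyer et al. (2024) is

$$\bar{\mathcal R}_T^S=\sum_{i\in I}(\bar\mu-\mu_i)\,\mathbb E N_i(T).$$

It dominates the regret of Michel et al., which has $S$ in place of $\bar\mu$. Our upper bounds hold for the still larger quantity

$$R_T^I=\sum_{i\in I}\Delta_i\,\mathbb E N_i(T).$$

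For a realizable problem with $m=1$, we have $\bar{\mathcal R}^S_T=R^I_T=R_T$.

**Definition 2.2.** In a realizable problem, the *scale* of arm $j$ is the integer $s(j)\ge0$ with

$$2^{-s(j)-1}<\max\{\Delta_j,\Delta_*\}\le2^{-s(j)}.$$

Let $G_s$ be the set of arms of scale $s$, and put $h_s=|G_s|4^s$ and $H=\sum_sh_s$. The *search time* is

$$\tau=\sum_{s:\,G_s\ne\emptyset}h_s\log\frac{eH}{h_s}.$$

We write $\sigma=s(i^*)$. This is the largest scale, and every arm outside $I$ has it. Note that $K\le H\le\tau$ and $\sum_{i\in I}\Delta_i^{-2}\le4H$. Besides $\Gamma$ and $W$ from (1), we use

$$\Psi=\sum_{i\in I}\frac1{\Delta_i}\log\frac{e\Delta_i}{\Delta_*},\qquad f_n(\lambda)=\lambda n+\sum_{i\in I:\,\Delta_i>\lambda}\frac1{\Delta_i}\log\frac{e\Delta_i}{\lambda},\qquad \Phi(n)=\inf_{\lambda>0}f_n(\lambda).$$

Proposition A.3 shows that $\Gamma/5\le\Phi(\tau)\le3\Gamma$, and that $\Gamma\le2\Psi$ when $m=1$.

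**Remark 2.3.** The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Logarithms are natural, and Gaussian arms have unit variance.

## 3 A Lower Bound for the Search Time

In this section and in Section 4.1, let $S=1/2$ and fix any numbers $0<\Delta_*<\Delta_i\le1/2$ for $i=2,\dots,K$. Let $\nu$ be the Gaussian problem with $\mu_1=S+\Delta_*$ and $\mu_i=\mu_1-\Delta_i$. The quantities of Section 2 refer to $\nu$ unless stated otherwise.

**Definition 3.1.** An algorithm is *symmetric* if relabelling the arms of a problem changes the law of its history only by the same relabelling.

Any algorithm becomes symmetric if the labels are first permuted uniformly at random. The regret of this *symmetrization* on a problem is the average regret of the original algorithm over all relabellings of that problem.

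About $4^\sigma\asymp\Delta_*^{-2}$ plays of arm 1 are needed to see that it is sufficient. The next theorem bounds how early they can be collected.

**Theorem 3.2.** *Let $p=e^{-8}$ and $c_0=p^2/15$. Suppose that a symmetric algorithm satisfies $\mathbb P_\nu[N_1(t)\ge4^\sigma]\ge1/2$ for some integer $t$. Then $\mathbb P_\nu[N_i(t)\ge4^{s(i)}]\ge p$ for every arm $i$, and $t\ge c_0\tau$.*

*Proof.* **Step 1: every arm is played.** The first claim holds for arm 1 by assumption. Take $i\ne1$ and $s=s(i)$. Let $\theta$ be the first round at which $N_1$ or $N_i$ reaches $4^s$, truncated at $t$. Put $E_j=\{N_j(\theta)=4^s\}$ for $j\in\{1,i\}$. Since $s\le\sigma$, we have $\mathbb P_\nu[E_1]+\mathbb P_\nu[E_i]\ge1/2$.

If $\mathbb P_\nu[E_i]\ge1/4$, the claim follows. Otherwise $\mathbb P_\nu[E_1]\ge1/4$. Let $\nu'$ be $\nu$ with arms 1 and $i$ exchanged. The divergence up to $\theta$, in the sense of Proposition A.2, is at most $4^s\Delta_i^2\le1$. That proposition and symmetry give $\mathbb P_\nu[E_i]=\mathbb P_{\nu'}[E_1]\ge e^{-8}$.

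**Step 2: few scales are cheap.** For each nonempty $G_s$, let $i_s\in G_s$ minimize $\mathbb E_\nu N_i(t)$, and put $L_s=4^{-s}\mathbb E_\nu N_{i_s}(t)$. Step 1 gives $L_s\ge p$. For an integer $x\ge1$, let $U_x=\{s:L_s\le x\}$. We claim that

$$|U_x|\le e^{6x/p}.\tag{3}$$

Assume $U_x\neq\emptyset$, and put $s_0=\min U_x$ and $d=i_{s_0}$. Let $\nu^+$ be $\nu$ with the mean of arm $d$ replaced by $\mu_1$. For $s\in U_x$, consider the interval $V_s=[4^s,(2x/p)4^s]$. Step 1 and Markov's inequality give $\mathbb P_\nu[N_{i_s}(t)\in V_s]\ge p/2$.

Let $\nu^{+,s}$ be $\nu^+$ with the labels $d$ and $i_s$ exchanged. It differs from $\nu$ only at arm $i_s$, by at most $2^{-s}$, and at arm $d$, by at most $2^{-s_0}$. The divergence up to round $t$ is therefore at most $(L_s+L_{s_0})/2\le x$. Symmetry and Proposition A.2 yield

$$\mathbb P_{\nu^+}[N_d(t)\in V_s]=\mathbb P_{\nu^{+,s}}[N_{i_s}(t)\in V_s]\ge e^{-4x/p}.$$

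No number lies in more than $1+\log_4(2x/p)\le e^{2x/p}$ of the intervals $V_s$. Summing over $s\in U_x$ proves (3).

**Step 3: the entropy.** Let $q_s=\exp(-7\lceil L_s\rceil/p)$. By (3), $\sum_sq_s\le\sum_{x\ge1}e^{-x/p}\le1$. Since $L_s\ge p$, we have $\lceil L_s\rceil\le2L_s/p$. Proposition A.1(1) now gives

$$\tau\le\sum_sh_s\Big(1+\frac{14L_s}{p^2}\Big)\le\frac{15}{p^2}\sum_sh_sL_s\le\frac{15}{p^2}\sum_i\mathbb E_\nu N_i(t)=\frac t{c_0}.\qquad\square$$

## 4 The Optimal Order of the Satisficing Pseudo-Regret

Until it has found a sufficient arm, the learner risks having set aside a good one by mistake. Such a mistake can last for order $\tau$ rounds, and this determines how carefully each arm must be examined.

### 4.1 Lower Bound

For $i\ge2$, let $\nu^i$ be obtained from $\nu$ by moving the mean of arm 1 to $S-\Delta_*$ and the mean of arm $i$ to $S+\Delta_i$. This follows the two-armed construction of Rouyer et al. (2024, Theorem 4.1).

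In $\nu^i$, arm $i$ is the only sufficient arm, and its excess over $S$ is $\Delta_i$. Arm 1 has gap $\Delta_i+\Delta_*$, and each remaining arm $j$ has gap $\Delta_j+\Delta_i-\Delta_*$. After exchanging the labels 1 and $i$, every gap of $\nu^i$, including the excess gap, is therefore at least the corresponding gap of $\nu$.

**Theorem 4.1.** *Consider any algorithm.*

1. *For every $T\ge\tau$, some relabelling of one of the problems $\nu,\nu^2,\dots,\nu^K$ has $\bar{\mathcal R}^S_T\ge c\,\Gamma$.*
2. *Suppose that, for some $\alpha\ge1$, the algorithm satisfies $\sup_T\bar{\mathcal R}^S_T(\nu')\le\alpha\Psi(\nu')$ on all realizable Gaussian problems $\nu'$ with $m=1$. Then its regret averaged over the relabellings of $\nu$ itself satisfies*
$$\lim_{T\to\infty}\bar{\mathcal R}^S_T\ge\frac{c\,\Gamma}{\log(e\alpha)}.$$

Both parts follow from one trade-off.

**Lemma 4.2.** *Let $c_1=e^{-12}c_0/8$. For a symmetric algorithm, $T\ge\tau$ and $i\ge2$, put $L_i=\Delta_i^2\,\mathbb E_\nu N_i(T)$. Then*

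$$\max\{R_T(\nu),R_T(\nu^i)\}\ge c_1\Delta_i\tau e^{-8L_i}.$$

*Proof.* Let $t=\lfloor c_0\tau/2\rfloor\le T$. Suppose first that $t=0$. The first arm played is uniformly distributed, so $R_T(\nu^i)\ge\Delta_i/2\ge c_0\Delta_i\tau/4$.

Now let $t\ge1$, so that $t\ge c_0\tau/4$. If $\mathbb E_\nu N_i(T)\ge t/8$, then $R_T(\nu)\ge c_0\Delta_i\tau/32$. Otherwise consider

$$E=\{N_1(t)<4^\sigma,\ N_i(t)\le t/2\}.$$

As $t<c_0\tau$, Theorem 3.2 and Markov's inequality give $\mathbb P_\nu[E]\ge1/4$.

Let $\theta$ be the first round at which $N_1$ reaches $4^\sigma$, truncated at $t$. The event $E$ is determined by the first $\theta$ rounds. The divergence from $\nu$ to $\nu^i$ up to $\theta$ is at most

$$4^\sigma\frac{(2\Delta_*)^2}2+\mathbb E_\nu N_i(T)\frac{(2\Delta_i)^2}2\le2+2L_i.$$

Hence $\mathbb P_{\nu^i}[E]\ge e^{-12-8L_i}$ by Proposition A.2. On $E$, at least $t/2$ plays go to arms other than $i$, and under $\nu^i$ each costs at least $\Delta_i$. □

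*Proof of Theorem 4.1.* We pass to the symmetrization, which preserves the assumption of part 2. On the problems $\nu$ and $\nu^i$ we have $\bar{\mathcal R}^S_T=R_T$, and $R_T(\nu)=\sum_{i\ge2}L_i/\Delta_i$.

For part 1, let $U$ be the largest regret on $\nu,\nu^2,\dots,\nu^K$, and put $\lambda=eU/(c_1\tau)$. Lemma 4.2 gives $U>0$ and $\log(e\Delta_i/\lambda)\le8L_i$ for all $i\geq 2$. Thus

$$\Gamma/5\le f_\tau(\lambda)\le eU/c_1+8R_T(\nu)\le CU.$$

For part 2, let $R=\lim_TR_T(\nu)$. We may assume $R\le\Gamma$. Then $N_1(T)\to\infty$ almost surely, so Theorem 3.2 applies for large $t$ and yields

$$R\ge p\sum_{i\ge2}\Delta_i4^{s(i)}\ge pW/4.\tag{4}$$

Put $\lambda=W/\tau$, fix $T\ge\tau$, and take $i$ with $\Delta_i\ge\lambda$. Write $\Delta_j'$ for the gaps of $\nu^i$. We use $\log(ex)\le2\log(e+x)$, then the comparison of gaps above together with Proposition A.1(3):

$$\Psi(\nu^i)=\sum_{j\ne i}\frac1{\Delta'_j}\log\frac{e\Delta_j'}{\Delta_i}\le2\sum_{j\ne i}\frac1{\Delta_j'}\log\Big(e+\frac{\Delta'_j}\lambda\Big)\le2\Gamma.$$

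Both regrets in Lemma 4.2 are therefore at most $2\alpha\Gamma$, and

$$\log\frac{\Delta_i}\lambda\le8L_i+\log\frac{2\alpha\Gamma}{c_1W}.$$

The right side is nonnegative for every $i\ge2$, because $\Gamma\ge W$. Moreover, $\log(e+x)\le2+\max\{0,\log x\}$. Summing over all $i\ge2$ with weights $1/\Delta_i$ gives

$$\Gamma\le8R+W\Big(2+\log\frac{2\alpha}{c_1}\Big)+W\log\frac\Gamma W.$$

The last term is at most $\Gamma/2$. With (4), we conclude that $\Gamma\le CR\log(e\alpha)$. □

### 4.2 Upper Bound

Algorithm 1 runs in phases with doubling budgets. Each phase passes the arms through a sieve whose level $r$ looks at $4^r$ rewards per arm. The more of the budget a level uses, the more readily it removes arms. Scores are stored, so a level that is revisited in a later phase costs no new plays.

Each new score is followed by a *trial* of that arm. The trial of an insufficient arm is short in expectation, while a trial of the best arm at a high level is likely to last forever.

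The subroutine $\mathrm{Score}(i,k)$ plays arm $i$ for $4^k$ rounds and returns $2^k(\hat\mu-S)$, where $\hat\mu$ is the average of these new rewards.

`UCB` denotes one copy of Algorithm 6 of Lattimore & Szepesvári (2020), which sees only its own rounds. By their Theorem 8.1, when the gaps are at most 1, its pseudo-regret over its first $T$ rounds is at most $C\sum_{i:\Delta_i>0}\log(eT)/\Delta_i$.

> **Algorithm 1: `SAT-Sieve`**
>
> **Input:** $K$ and $S$.
>
> **For** phases $\ell=5,6,\dots$:
>
> 1. Set $B=B_\ell=2^\ell K$, $A=[K]$, $r=0$ and $D=0$.
> 2. **While** $A\ne\emptyset$ and $D+|A|4^r\le B$:
>    - Set $a=|A|4^r$ and $D\leftarrow D+a$.
>    - For each $i\in A$ for which $Z_{i,r}$ is not yet stored:
>      - *Block $(i,r)$:* store $Z_{i,r}=\mathrm{Score}(i,r)$.
>      - *Trial $(i,r)$:* call $\mathrm{Score}(i,k)$ for $k=r,r+1,\dots$ until a value below 2 is returned.
>    - Set $A\leftarrow\{i\in A:Z_{i,r}\ge-2\sqrt{\log(4B/a)}\}$ and $r\leftarrow r+1$.
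> 3. If $D<\sqrt B$, run `UCB` for $\lceil\sqrt B\rceil$ further rounds.

**Theorem 4.3.** *On every $S$-realizable problem and for all $T\ge1$, `SAT-Sieve` satisfies*

$$\bar{\mathcal R}^S_T\le R^I_T\le C\min\big\{\Phi(\min\{T,\tau\}),\ \Psi\big\}\le 3C\min\{\Gamma,\Psi\}.$$

*On every other problem it satisfies $R_T\le C\sum_{i:\Delta_i>0}\log(eT)/\Delta_i$.*

The proof is in Appendix B. Since $\log(ex)\le x$, we have $\Psi\le|I|/\Delta_*$ and $\Phi(T)\le2\sqrt{KT}$, so these two worst-case bounds follow as well.

`SAT-Sieve` meets the assumption of Theorem 4.1(2) with a universal $\alpha$. Among algorithms that do so, it is therefore optimal up to a constant on every problem $\nu$ of Section 3, on average over relabellings. Among all algorithms, it is optimal in the following sense.

**Corollary 4.4.** *Let $\nu$ be as in Section 3. Let $\mathcal E(\nu)$ consist of the problems that, after relabelling, have best arm 1, excess gap at least $\Delta_*$, and gap at least $\Delta_i$ for each arm $i\ge2$. For all $T\ge\tau(\nu)$,*

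$$\inf_{\text{algorithms}}\ \sup_{\nu'\in\mathcal E(\nu)}\bar{\mathcal R}^S_T(\nu')\asymp\Gamma(\nu).$$

*`SAT-Sieve` attains this order for all $\nu$ simultaneously.*

*Proof.* The class contains all relabellings of $\nu,\nu^2,\dots,\nu^K$, so Theorem 4.1(1) gives the lower bound.

For the upper bound, take $\nu'\in\mathcal E(\nu)$ with at least one insufficient arm, and mark its quantities with primes. Proposition A.3(3) gives $\tau'\le2\tau$. With $\lambda=W/\tau$, Proposition A.1(3) yields

$$\Phi'(\tau')\le2\lambda\tau+2\sum_{i\in I'}\frac1{\Delta_i'}\log\Big(e+\frac{\Delta'_i}\lambda\Big)\le2W+2\Gamma\le4\Gamma.$$

Now apply Theorem 4.3. □

## 5 Examples

We evaluate the minimax rate of Corollary 4.4 on four families of problems.

**Two arms.** Here $\tau\asymp\Delta_*^{-2}$ and $W=1/\Delta$, so $\Gamma\asymp\frac1\Delta\log\frac{e\Delta}{\Delta_*}$. Thus the lower bound of Rouyer et al. (2024) has the right order, and the term $\frac1\Delta\log\frac1\Delta$ in their upper bound is avoidable.

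**Equal gaps.** Let all $K-1$ insufficient arms have gap $\Delta$. There are at most two scales, so $\tau\asymp\Delta_*^{-2}+K\Delta^{-2}$ and

$$\Gamma\asymp\frac K\Delta\log\Big(e+\frac{\Delta^2}{K\Delta_*^2}\Big).$$

At $\Delta_*=\Delta/\sqrt K$ the rate is $K/\Delta$. The benchmark $\sum_i\log(K/\Delta_*)/\Delta_i$ is larger by a factor of order $\log(K/\Delta)$, and $\Psi$ by a factor of order $\log K$.

**Arms near the threshold.** Take $\Delta=1/2$ and $\Delta_*=K^{-1/2}$ in the previous example, with $K$ large, so that $\Gamma\asymp K$. Now add $\lceil K^{1/4}\rceil$ arms with gap $2\Delta_*$. Their own terms in $\Gamma$ total only $O(K^{3/4})$. However, they raise $\tau$ to order $K^{5/4}$, and the rate becomes $K\log K$. The optimal regret is therefore not a sum of separate costs of the arms.

**Many scales.** For a large integer $j$, take $j4^j$ arms with gap $1/2$, and $4^{j+1-s}$ arms with gap $2^{-s}$ for each $s=2,\dots,j+1$. Let $\Delta_*=2^{-j-2}$. Then $K\asymp W\asymp H\asymp j4^j$. Each of the $j$ middle scales carries a fraction $1/(2j+4)$ of $H$, so $\tau\asymp H\log j$. Hence

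$$\Gamma\asymp K\log\log j\asymp K\log\log\log K.$$

With $H$ in place of $\tau$, formula (1) would give order $K$, which no algorithm attains on this class.

## 6 Discussion

We have determined the minimax satisficing regret for every gap profile with one sufficient arm. The threshold truncates the horizon at the search time $\tau$, and each arm then pays the logarithm of its gap measured in units of $W/\tau$.

Our upper bound covers any number of sufficient arms, but we do not claim that it is tight when there are many. In that case a learner may save regret by ignoring most arms. We have not optimized the constants or tested the algorithm empirically. It would be useful to know whether a simple index rule such as `uncertain-UCB` can be modified to attain $\Gamma$.

## A Useful Results

**Proposition A.1.**

1. *If $q_s>0$ for each nonempty $G_s$ and these numbers sum to at most $b$, then $\tau\le\sum_sh_s\log(eb/q_s)$.*
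2. *For $x\ge1$ and $y\ge0$, we have $\log(e+xy)\le\log(ex)+y$.*
3. *For $a>0$, the function $x\mapsto\log(e+ax)/x$ decreases on $(0,\infty)$.*

*Proof.* Part 1 is Gibbs' inequality for the distribution $(h_s/H)_s$. Part 2 follows from $e+xy\le ex(1+y)$. Part 3 holds because $\log(e+ax)$ is concave and positive at $0$. □

**Proposition A.2.** *Let $\nu,\nu'$ be Gaussian problems, $\theta$ a bounded stopping time, and $E$ an event determined by the first $\theta$ rounds. Call $\frac12\sum_j\mathbb E_\nu[N_j(\theta)](\mu_j-\mu'_j)^2$ the divergence up to $\theta$. If it is at most $\kappa$ and $\mathbb P_\nu[E]\ge q>0$, then $\mathbb P_{\nu'}[E]\ge e^{-(\kappa+1)/q}$.*

*Proof.* By Kaufmann et al. (2016, Lemma 1), the divergence is at least the binary relative entropy $\mathrm{kl}(\mathbb P_\nu[E],\mathbb P_{\nu'}[E])$. Now use $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. □

**Proposition A.3.** *Consider a realizable problem, and let $w=\sum_{i\in I}2^{s(i)}$, so that $w\le W$.*

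1. *We have $\tau\le2^{\sigma+1}(w+m2^\sigma)$. If $m=1$, then $\Gamma\le2\Psi$.*
2. *We have $\Gamma/5\le\Phi(\tau)\le3\Gamma$.*
3. *If a second problem has scales $s'(j)\le s(j)$ for all $j$, then its search time satisfies $\tau'\le2\tau$.*

*Proof.* (1) Apply Proposition A.1(1) with $q_s=2^{s-\sigma}$ and $b=2$:

$$\tau\le\sum_sh_s(\sigma-s+2)\le\sum_sh_s2^{\sigma-s+1}=2^{\sigma+1}(w+m2^\sigma).$$

If $m=1$, then $W\ge1/\Delta_i$ gives $\Delta_i\tau/W\le4(\Delta_i/\Delta_*)^2$. Finally, $\log(e+4x^2)\le2\log(ex)$ for $x\ge1$.

(2) We have $f_\tau(W/\tau)\le W+2\Gamma\le3\Gamma$. Conversely, fix $\lambda>0$. The arms of $I$ with $\Delta_i\le\lambda$ contribute at most $\lambda\sum_{i\in I}\Delta_i^{-2}\le4\lambda\tau$ to $W$, so $W\le4f_\tau(\lambda)$. Proposition A.1(2) with $x=\max\{1,\Delta_i/\lambda\}$ and $y=\lambda\tau/W$ then gives $\Gamma\le W+f_\tau(\lambda)\le5f_\tau(\lambda)$.

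(3) For $k\ge0$, let $q_k=\sum_{s\ge k}2^{k-s}h_s/H$. These numbers sum to at most 2. With $d_j=s(j)-s'(j)$, we have $q_{s'(j)}\ge2^{-d_j}h_{s(j)}/H$. Applying Proposition A.1(1) to the second problem gives

$$\tau'\le\sum_j4^{s(j)-d_j}\Big(\log\frac{eH}{h_{s(j)}}+d_j+1\Big)\le\tau+H\le2\tau.\qquad\square$$

## B Analysis of the `SAT-Sieve` Algorithm

We draw independent rewards in advance for each block, for each trial, and for `UCB`. This does not change the law of the play. The sieve of each phase is a function of the independent variables $Z_{i,r}$ alone, so it is defined whether or not the algorithm reaches that phase.

For a given phase we use the following notation:

- $A_r$ is the active set at level $r$, with $A_r=\emptyset$ if that level is not executed.
- $a_r=|A_r|4^r$, $D_u=\sum_{r\le u}a_r$, and $D=\sum_ra_r\le B$.

Across phases we use:

- $M_i(\ell)$, the sum of $4^r$ over all levels $r$ such that $i\in A_r$ in at least one phase $k\le\ell$.
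- $Q_\ell$, the maximum of $B_k/|A_r|$ over phases $k\le\ell$ and their executed levels $r$.

Budgets double, and $4^r\le B_k/|A_r|$ at every executed level. Hence

$$\sum_iM_i(\ell)\le2B_\ell,\qquad M_i(\ell)\le2Q_\ell.\tag{5}$$

When a phase with budget $B$ has been completed, at least $\sqrt B$ rounds have been played in total. Indeed, either its blocks have total length $D\ge\sqrt B$, or it has called `UCB`. So round $T$ belongs to a well-defined phase $\hat\ell$, and

$$B_{\hat\ell}\le\max\{32K,2T^2\}.\tag{6}$$

The first lemma shows that a phase rarely loses good arms.

**Lemma B.1.** *In a realizable problem, a phase with budget $B$ satisfies:*

1. *$\mathbb P[D\le x]\le(x/(4B))^2$ for $0<x\le B/5$.*
2. *$\mathbb P[i^*\notin A_u]\le26\,\mathbb E[D_u^2]/B^2$ for every $u\ge0$.*
3. *With probability at least $1-e^{-3m/8}$, every executed level has $|A_r|>m/2$.*

The second bounds the blocks of arms well below the threshold. The bound holds on every outcome, so it can be applied at the random phase $\hat\ell$.

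**Lemma B.2.** *Let $s\ge0$ be an integer, and let $G$ be a nonempty set of arms with $\mu_i\le S-2^{-s-2}$. There is a random variable $X_G\geq 0$ with $\|X_G\|_2\le C|G|4^s$ such that, for all $\ell$,*

$$\sum_{i\in G}M_i(\ell)\le X_G+C|G|4^s\log\Big(e+4^{-s}\min\Big\{\frac{B_\ell}{|G|},Q_\ell\Big\}\Big).$$

In a realizable problem, the lemma applies to every nonempty subset of $G_s$ with $s\le\sigma-2$. Such an arm has $\Delta_i>2^{-s-1}\ge2\Delta_*$, so $S-\mu_i\ge\Delta_i/2>2^{-s-2}$.

The third lemma shows that the budget stops growing at order $\tau$.

**Lemma B.3.** *In a realizable problem, let $T\ge K$ and $n=\min\{T,\tau\}$. Then $\mathbb EB_{\hat\ell}\le Cn$ and $\mathbb EQ_{\hat\ell}\le Cn/m$.*

The last lemma accounts for the trials and for `UCB`.

**Lemma B.4.** *For $i\in I$, trial $(i,r)$ has expected length at most $3\cdot4^r$. The expected number of plays of $i$ in blocks and trials up to round $T$ is at most $4\,\mathbb EM_i(\hat\ell)$. In a realizable problem, the expected total number of `UCB` rounds is at most 1.*

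*Proof of Theorem 4.3.* If $T<K$, only level 0 of the first phase is reached. Each $i\in I$ then has $\mathbb EN_i(T)\le4$, and $R^I_T\le\lambda T+4\sum_{i\in I:\Delta_i>\lambda}\Delta_i$ for every $\lambda\ge0$. Since $\Delta_i\le1$ and $T<\tau$, all claims follow. From now on let $T\ge K$, and write $M_i=M_i(\hat\ell)$.

Suppose first that the problem is realizable. Put $n=\min\{T,\tau\}$ and fix $\lambda>0$. By Lemma B.4, the `UCB` rounds contribute at most $\max_{i\in I}\Delta_i\le\min\{f_n(\lambda),\Psi\}$ to $R_T^I$. It remains to bound $\sum_{i\in I}\Delta_i\mathbb EM_i$ both by $Cf_n(\lambda)$ and by $C\Psi$.

*Arms near the threshold.* Let $I_0=\{i\in I:s(i)\ge\sigma-1\}$. By (5) and Lemma B.3,

$$\sum_{i\in I_0}\Delta_i\mathbb EM_i\le C2^{-\sigma}n\min\{1,|I_0|/m\}.$$

This is at most $C\Delta_*n$. By Proposition A.3(1), it is also at most $C(w+|I_0|2^\sigma)\le CW\le C\Psi$. If $\lambda\ge\Delta_*$, then $\Delta_*n\le f_n(\lambda)$. If $\lambda<\Delta_*$, then $W\le f_n(\lambda)$. So both required bounds hold for $I_0$.

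*The other arms, in terms of $f_n(\lambda)$.* By (5) and Lemma B.3, the arms with $\Delta_i\le\lambda$ contribute at most $C\lambda n$.

For $s\le\sigma-2$, let $J_s=\{i\in G_s:\Delta_i>\lambda\}$. If $J_s$ is nonempty, then $2^s<1/\lambda$. Lemmas B.2 and B.3 and Jensen's inequality give

$$\sum_{i\in J_s}\Delta_i\mathbb EM_i\le C|J_s|2^s\log\Big(e+\frac n{|J_s|4^s}\Big)\le C|J_s|2^s\log\frac{e4^{-s}}{\lambda^2}+C2^s\lambda^2n.$$

The second step is Proposition A.1(2) with $x=4^{-s}/\lambda^2$ and $y=\lambda^2n/|J_s|$. The first term on the right is at most $C\sum_{i\in J_s}\Delta_i^{-1}\log(e\Delta_i/\lambda)$. The second terms sum over $s$ to at most $C\lambda n$. The total is at most $Cf_n(\lambda)$.

*The other arms, in terms of $\Psi$.* Take a nonempty $G_s$ with $s\le\sigma-2$, and put $w_s=|G_s|2^s$. Using both entries of the minimum in Lemma B.2, together with Lemma B.3 and Jensen's inequality, we obtain

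$$\sum_{i\in G_s}\Delta_i\mathbb EM_i\le Cw_s\log\Big(e+\frac{\tau}{\max\{|G_s|,m\}4^s}\Big).$$

By Proposition A.3(1), the fraction is at most $2\cdot4^{\sigma-s}(1+2^{s-\sigma}w/w_s)$. Proposition A.1(2) then bounds the right side by

$$Cw_s(\sigma-s+1)+C2^{s-\sigma}w.$$

For $i\in G_s$ we have $2^s\le1/\Delta_i$ and $2^{\sigma-s}<2\Delta_i/\Delta_*$. The sum over $s$ is therefore at most $C\Psi$.

Taking the infimum over $\lambda$ and using $\Phi(n)\le\Phi(\tau)\le3\Gamma$ completes the realizable case.

Finally, suppose that $\mu^*\le S$. Every arm with $\Delta_i>0$ lies in $I$ and has $S-\mu_i\ge\Delta_i$. Apply Lemma B.2 with $G=\{i\}$ and $2^{-s-1}<\Delta_i\le2^{-s}$. By (6), $\mathbb EM_i\le C\log(eT)/\Delta_i^2$, so Lemma B.4 bounds the cost of the blocks and trials as claimed. The `UCB` rounds played by time $T$ form an initial segment of its own first $T$ rounds. They therefore cost at most $C\sum_{i:\Delta_i>0}\log(eT)/\Delta_i$. □

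### B.1 Proofs of the Lemmas

#### B.1.1 Properties of the Sieve

*Proof of Lemma B.1.* Let $\mathcal F_r$ be generated by the $Z_{j,k}$ with $k<r$. It determines $A_r$ and $D_r$. Given $\mathcal F_r$, the arms of $A_r\setminus I$ are removed independently. By (2), each is removed with probability at most $\delta_r=(a_r/(4B))^2$.

Level 0 is always executed, and each level requires at most four times the budget of the previous one. A phase that ends for lack of budget therefore has $5D>B$.

(1) If $D\le x\le B/5$, then all arms have been removed. In particular, $i^*$ was removed at a level $r$ with $D_r\le x$. This has probability at most $\mathbb E\sum_r\mathbb I[D_r\le x]\,\delta_r\le(x/(4B))^2$.

(2) If $i^*\notin A_u$, then either $i^*$ was removed at a level below $u$, or the budget ran out before level $u$ was executed. The first event has probability at most $\mathbb E[D_u^2]/(16B^2)$. The second implies $5D_u>B$, so it has probability at most $25\,\mathbb E[D_u^2]/B^2$.

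(3) Let $Y_r$ count the arms outside $I$ that are removed at level $r$, and let $Y=\sum_rY_r$. We have $\mathbb E[e^{Y_r}\mid\mathcal F_r]\le e^{2m\delta_r}$, so $\mathbb E\exp(Y-2m\sum_r\delta_r)\le1$. Since $\sum_r\delta_r\le1/16$, it follows that $\mathbb Ee^Y\le e^{m/8}$. Thus $\mathbb P[Y\ge m/2]\le e^{-3m/8}$. □

*Proof of Lemma B.2.* Call block $(i,r)$ *misleading* if $Z_{i,r}>-2^{r-s-3}$. For $i\in G$ we have $\mathbb EZ_{i,r}\le-2^{r-s-2}$, so by (2) this has probability at most $\exp(-4^{r-s}/128)$. Define

$$X_G=\sum_{i\in G}\sum_{r\ge s}4^{r+1}\,\mathbb I[(i,r)\text{ is misleading}].$$

Minkowski's inequality gives $\|X_G\|_2\le|G|\sum_{r\ge s}4^{r+1}\exp(-4^{r-s}/256)\le C|G|4^s$.

Let $L\ge1$ be the logarithm in the statement, and let $r_0$ be the least integer with $4^{r_0-s-4}\ge L$. Then $r_0\ge s+4$ and $4^{r_0}<4^{s+5}L$. The blocks of $G$ at levels up to $r_0$ contribute at most $C|G|4^sL$. The higher blocks whose predecessor is misleading contribute at most $X_G$.

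Every remaining block has the form $(i,r+1)$ with $r\ge r_0$, where $i$ survived level $r$ in some phase $k\le\ell$ although $Z_{i,r}\le-2^{r-s-3}$. By the removal rule, that phase satisfies

$$\log\frac{4B_k}{a_r}\ge4^{r-s-4}\ge4^{r-r_0}L.\tag{7}$$

If the minimum in the statement equals $Q_\ell$, then $4B_k/a_r\le4^{1-r}Q_\ell\le4^{-s}Q_\ell<e^L$. This contradicts (7), so there are no remaining blocks.

Otherwise $e^L\ge B_\ell/(|G|4^s)$. In a phase where (7) holds, all blocks of level $r+1$ together have length at most $4a_r\le16B_k\exp(-4^{r-r_0}L)$. Summing over $k\le\ell$ and $r\ge r_0$ bounds the remaining blocks by $64B_\ell e^{-L}\le64|G|4^s$. □

#### B.1.2 Handling the Budgets and the Trials

*Proof of Lemma B.3.* Fix a phase $\ell$ with budget $B$, and a level $u\ge\sigma$. A scale $s\ge\sigma-1$ contributes at most $\frac43|G_s|4^u\le6\cdot4^{u-\sigma}h_s$ to $D_u$. The other scales are covered by Lemma B.2. Hence

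$$\|D_u\|_2\le C4^{u-\sigma}\sum_sh_s\log\Big(e+\frac B{h_s}\Big)\le C4^{u-\sigma}\,\tau\log\Big(e+\frac B\tau\Big).\tag{8}$$

The second step uses $e+B/h_s\le(H/h_s)(e+B/H)$. It also uses $H\log(e+B/H)\le\tau\log(e+B/\tau)$, which follows from Proposition A.1(3).

Let $\rho$ be the least $r\ge\sigma$ for which trial $(i^*,r)$, if started, never ends. It is independent of all the stored scores. For $j\ge3$, the value $\mathrm{Score}(i^*,\sigma+j)$ has mean greater than $2^{j-1}\ge2+2^{j-2}$. By (2), it falls below 2 with probability at most $\exp(-4^j/32)$. Therefore

$$\mathbb P[\rho>\sigma+d]\le\sum_{j\ge d}\exp(-4^j/32)\qquad(d\ge3),$$

which gives $\mathbb E\,16^{\rho-\sigma}\le C$.

If $i^*\in A_\rho$ in phase $\ell$, that phase is never completed. Conditioning on $\rho$ and applying Lemma B.1(2) and (8), we get

$$\mathbb P[\hat\ell>\ell]\le C(\tau/B)^2\log^2(e+B/\tau).$$

The event $\hat\ell>\ell$ also requires $D\le T$. For $B\ge5T$, Lemma B.1(1) thus gives $\mathbb P[\hat\ell>\ell]\le(T/(4B))^2$. Probabilities are at most 1, budgets double, and $B_5=32K\le32n$. The two estimates therefore imply

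$$\mathbb P[\hat\ell\ge\ell]\le C(n/B_\ell)^{3/2}\qquad\text{for all }\ell\ge5.$$

For $\beta\in(0,1]$, splitting the sum at $B_\ell=n\beta^{-2/3}$ shows that

$$\sum_\ell B_\ell\min\{\beta,\mathbb P[\hat\ell\ge\ell]\}\le Cn\beta^{1/3}.\tag{9}$$

With $\beta=1$, this gives $\mathbb EB_{\hat\ell}\le Cn$.

Call a phase *bad* if some executed level has $|A_r|\le m/2$. Then

$$Q_{\hat\ell}\le\frac{2B_{\hat\ell}}m+\sum_\ell B_\ell\,\mathbb I[\ell\le\hat\ell\text{ and phase }\ell\text{ is bad}].$$

By Lemma B.1(3), we may apply (9) with $\beta=e^{-3m/8}$. Thus $\mathbb EQ_{\hat\ell}\le Cn/m+Cne^{-m/8}\le Cn/m$. □

*Proof of Lemma B.4.* For $i\in I$, each score in a trial is at least 2 with probability at most $e^{-2}$, independently of the others. The expected length of trial $(i,r)$ is therefore at most $\sum_{j\ge0}4^{r+j}e^{-2j}\le3\cdot4^r$.

The event that this trial starts by round $T$ is independent of the trial's own rewards. On this event, block $(i,r)$ is counted in $M_i(\hat\ell)$. So the trials contribute at most $3\,\mathbb EM_i(\hat\ell)$ plays in expectation, and the blocks at most $\mathbb EM_i(\hat\ell)$.

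Finally, $B_\ell\ge64$ implies $\sqrt{B_\ell}\le B_\ell/5$. In a realizable problem, Lemma B.1(1) shows that phase $\ell$ calls `UCB` with probability at most $1/(16B_\ell)$. The expected number of `UCB` rounds is thus at most $\sum_\ell1/(8\sqrt{B_\ell})\le1$. □
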